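\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A short proof of the approximation theorem for the orthogonal super greedy algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orthogonal super greedy algorithm (OSGA) selects $s$ atoms per
iteration from a dictionary of coherence $M$. A theorem of Fang, Lin
and Xu states that, if $s\leq(2M)^{-1}+1$, the squared error after $k$
iterations is at most
$\|f-h\|^2+\frac{27}{2}\|h\|_{\mathcal L_1}^2(sk)^{-1}$ for every
target $f$ and every $h\in\mathcal L_1$. We give a short, elementary
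proof, which tests each projection against one explicit vector and
adds up the resulting inequalities. The proof lowers the constant from
$27/2$ to $6$. It also applies with no restriction on $s$, and the
bound it gives has the correct order in $M$, $s$ and $k$
simultaneously.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Greedy algorithms build a sparse approximation of a target by
repeatedly choosing the atoms of a dictionary that are most correlated
with the current residual. The orthogonal greedy algorithm (OGA)
computes an orthogonal projection after every single choice. To save
projections, Liu and Temlyakov \cite{Liu2012} proposed the orthogonal
super greedy algorithm (OSGA), which chooses $s$ atoms at a time. The
basic question is whether $k$ iterations of OSGA enjoy the same error
bound as $sk$ iterations of OGA.

For OGA, DeVore and Temlyakov \cite{Devore1996} obtained the rate
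$k^{-1/2}$ for targets in the convex hull of the dictionary. Barron et
al.\ \cite{Barron2008} extended this to an inequality valid for all
targets, which is what is needed in learning, where the algorithm runs
on noisy data. For OSGA with an incoherent dictionary, Liu and
Temlyakov \cite{Liu2012} (see also \cite{Liu2012a}) obtained the rate
$(sk)^{-1/2}$ on the convex hull. The extension to all targets is the
main theorem of Fang, Lin and Xu \cite[Theorem 3.1]{Fang2016}, and
their analysis of OSGA learning rests on it. Later work on OSGA
\cite{Shao2017,Wei2019,Shao2022} gives Lebesgue-type inequalities
under coherence or restricted isometry assumptions. These compare the
error with that of best sparse approximation, for a number of
iterations limited by the dictionary.

The only proof of the theorem of Fang, Lin and Xu that we know of is
the original one, which adapts the method of Liu and Temlyakov. It
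sorts the coefficients of an expansion, argues that the atoms with
large coefficients are selected in the first iteration, and cuts the
remaining coefficients into blocks of length $s$. It then applies
two-sided estimates for projections onto $s$ atoms and solves a
quadratic recursion.

Our aim is to show that none of these steps is needed. In each
iteration we form a test vector from the expansion of $h$. The newly
selected atoms keep their weights, and all other weight is spread
evenly over the $s$ atoms of that iteration. With suitable signs, this
vector is at least as correlated with the residual as $h$ is. A single
test vector may be long. However, an atom is new only once, so the sum
of the squared norms exceeds $\|h\|^2$ by only a small amount, and the
first iteration supplies a term $-\|h\|^2$. The proof is completed by
the classical comparison used for relaxed greedy and Frank--Wolfe
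algorithms \cite{Frank1956,Jones1992,Jaggi2013}. The closest instance
is \cite[Theorem 2.4]{Barron2008}, which also retains a term
$-\|h\|^2$. Our contribution is the choice of the test vectors and the
estimate for the sum of their squared norms.

Section 2 fixes notation and recalls the known bounds. Section 3
states the approximation theorem and a matching lower bound. Both are
proved in Section 4, without appeal to any outside result. Section 5
contains some remarks.

\section{Greedy-type algorithms}

Throughout, $H$ is a real Hilbert space and $\mathcal D\subset H$ is a
set of unit vectors, called atoms. The coherence of $\mathcal D$ is
$$
 M=\sup\{|\langle g,g'\rangle|:\ g,g'\in\mathcal D,\ g\neq g'\}\in[0,1].
$$
The space $\mathcal L_1$ consists of all
$h=\sum_{g\in\mathcal D}c_gg$ with $\sum_g|c_g|<\infty$, and
$\|h\|_{\mathcal L_1}$ is the infimum of $\sum_g|c_g|$ over all such
expansions of $h$.

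Given $f\in H$ and an integer $s\geq1$, OSGA starts from $f_0=0$ and
$r_0=f$. Its $j$th iteration has two parts.

1) Choose a set $S_j\subset\mathcal D$ of $s$ atoms such that
\begin{equation}\label{greedy}
 |\langle r_{j-1},g'\rangle|\leq\min_{g\in S_j}|\langle r_{j-1},g\rangle|
 \qquad\mbox{for all } g'\in\mathcal D\setminus S_j.
\end{equation}

2) Let $f_j$ be the orthogonal projection of $f$ onto
$V_j=\mbox{span}(S_1\cup\dots\cup S_j)$, and put $r_j=f-f_j$.

As usual, the choice in (\ref{greedy}) is assumed to be possible. Ties
may be broken in any way, and the sets $S_j$ need not be disjoint. The
case $s=1$ is OGA, for which \cite[Theorem 2.3]{Barron2008} gives
\begin{equation}\label{oga}
 \|r_k\|^2\leq\|f-h\|^2+4\|h\|_{\mathcal L_1}^2k^{-1},
 \qquad f\in H,\ h\in\mathcal L_1,\ k\geq1.
\end{equation}
The theorem of Fang, Lin and Xu states that, for $s\leq(2M)^{-1}+1$,
\begin{equation}\label{flx}
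 \|r_k\|^2\leq\|f-h\|^2+\frac{27}{2}\|h\|_{\mathcal L_1}^2(sk)^{-1},
 \qquad f\in H,\ h\in\mathcal L_1,\ k\geq1,
\end{equation}
and hence $\|r_k\|\leq K\big(f,\frac{3\sqrt6}{2}(sk)^{-1/2}\big)$.
Here
$$
 K(f,t)=\inf_{h\in\mathcal L_1}\{\|f-h\|+t\|h\|_{\mathcal L_1}\}
$$
is the $K$-functional of the pair $(H,\mathcal L_1)$.

\section{Approximation by OSGA}

The parameters $M$ and $s$ enter our results only through
$$
 \mu=M+\frac{1-M}{s}=\frac{1+M(s-1)}{s}.
$$

\subsection{Approximation capability of OSGA}

\begin{theorem}\label{main}
Let $\mathcal D$ have coherence $M$, and let $s\geq1$. For all
$f\in H$, $h\in\mathcal L_1$ and $k\geq1$, the residual of OSGA
satisfies
\begin{equation}\label{general}
 \|r_k\|^2\leq\|f-h\|^2+\frac{4\mu}{k+1}\|h\|_{\mathcal L_1}^2.
\end{equation}
In particular, if $s\leq(2M)^{-1}+1$, then
\begin{equation}\label{incoherent}
 \|r_k\|^2\leq\|f-h\|^2+\frac{6\|h\|_{\mathcal L_1}^2}{s(k+1)}
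 \quad\mbox{and}\quad
 \|r_k\|\leq K\left(f,\sqrt{\frac{6}{s(k+1)}}\right).
\end{equation}
\end{theorem}

The estimates (\ref{incoherent}) imply both assertions of
\cite[Theorem 3.1]{Fang2016}. They give the rate $(sk)^{-\theta/2}$
whenever $K(f,t)=O(t^\theta)$ with $0<\theta<1$, that is, on the
interpolation space $[H,\mathcal L_1]_{\theta,\infty}$. For $s=1$ we
have $\mu=1$, so (\ref{general}) also contains (\ref{oga}).

\subsection{Sharpness of the estimate}

The next statement shows that the factor $4\mu/(k+1)$ is within a
factor $16$ of the best possible, already for $h=f$. It plays no role
in the proof of Theorem \ref{main}.

\begin{proposition}\label{lower}
For all $0\leq M<1$ and $s,k\geq1$, there are a dictionary of
coherence at most $M$, a target $f$ with $\|f\|_{\mathcal L_1}=1$, and
a run of OSGA for which $\|r_k\|^2=\mu/(4k)$.
\end{proposition}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
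Fix an expansion $h=\sum_gc_gg$ with $B=\sum_g|c_g|<\infty$, and put
$a_j=\|r_j\|^2-\|f-h\|^2$. For (\ref{general}) it suffices to show
that $a_k\leq4\mu B^2/(k+1)$. The sequence $(a_j)$ is nonincreasing,
so we may assume that $a_0,\dots,a_k$ are positive.

\medskip\noindent\emph{Step 1: the test vectors.}
Let $N_j=S_j\setminus\bigcup_{i<j}S_i$ be the set of atoms first
selected in iteration $j$, and let $b_j=\sum_{g\in N_j}|c_g|$. Define
$$
 u_j=\sum_{g\in S_j}\pm\,w_{j,g}\,g,\qquad
 w_{j,g}=|c_g|\,\mathbf 1_{N_j}(g)+\frac{B-b_j}{s}\geq0,
$$
where the sign of each term is that of $\langle r_{j-1},g\rangle$
(either sign if this is zero). An atom outside $N_j$ either lies
outside $S_j$, so that (\ref{greedy}) applies to it, or was selected
earlier and is orthogonal to $r_{j-1}$. Since a minimum is at most an
average,
\begin{equation}\label{correlation}
 \langle r_{j-1},h\rangle
 \leq\sum_{g\in N_j}|c_g|\,|\langle r_{j-1},g\rangle|
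   +(B-b_j)\min_{g\in S_j}|\langle r_{j-1},g\rangle|
 \leq\langle r_{j-1},u_j\rangle.
\end{equation}

\medskip\noindent\emph{Step 2: their norms.}
The weights satisfy
$$
 \sum_{g\in S_j}w_{j,g}=B,\qquad
 \sum_{g\in S_j}w_{j,g}^2=\sum_{g\in N_j}c_g^2+\frac{B^2-b_j^2}{s}.
$$
Expanding the squares and using $|\langle g,g'\rangle|\leq M$ for
$g\neq g'$, we get
\begin{align*}
 \|u_j\|^2&\leq(1-M)\sum_{g\in S_j}w_{j,g}^2+MB^2
           \leq\sum_{g\in N_j}c_g^2+\mu B^2,\\
 \|h\|^2&\geq\sum_{g\in\mathcal D}c_g^2-MB^2.
\end{align*}
The sets $N_j$ are disjoint and $M\leq\mu$. Therefore
\begin{equation}\label{norms}
 \sum_{j=1}^k\|u_j\|^2-\|h\|^2\leq(k+1)\mu B^2.
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
From $f-h=r_{j-1}-(h-f_{j-1})$ and $r_{j-1}\perp f_{j-1}$ we obtain
$$
 2\langle r_{j-1},h\rangle=a_{j-1}+\|h-f_{j-1}\|^2.
$$
For $t\geq0$, the vector $f_{j-1}+tu_j$ lies in $V_j$, so
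$\|r_j\|\leq\|r_{j-1}-tu_j\|$. Squaring and using (\ref{correlation}),
we find
$$
 a_j\leq(1-t)a_{j-1}-t\|h-f_{j-1}\|^2+t^2\|u_j\|^2.
$$
Take $t=2/(j+1)$ and multiply by $(j+1)^2$. The coefficient of
$a_{j-1}$ becomes $j^2-1$. Since $f_0=0$ and $a_{j-1}>0$, it follows
that
\begin{align*}
 4a_1&\leq4\|u_1\|^2-4\|h\|^2,\\
 (j+1)^2a_j-j^2a_{j-1}&\leq4\|u_j\|^2,\qquad 2\leq j\leq k.
\end{align*}
Adding these inequalities and applying (\ref{norms}) gives
$(k+1)^2a_k\leq4(k+1)\mu B^2$. This proves (\ref{general}).

If $s\leq(2M)^{-1}+1$, then $\mu\leq3/(2s)$, which gives the first
estimate in (\ref{incoherent}). The second follows by taking square
roots and then the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
The $s\times s$ matrix with diagonal entries $1$ and all other entries
$M$ is positive definite, so it is the Gram matrix of $s$ linearly
independent unit vectors. Let $\mathcal D$ be the union of $2k$
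mutually orthogonal copies $G_1,\dots,G_{2k}$ of this system, and put
$$
 z_i=\frac1s\sum_{g\in G_i}g,\qquad f=\frac1{2k}\sum_{i=1}^{2k}z_i.
$$
Then $\|f\|_{\mathcal L_1}=1$, and
$\|z_i\|^2=\langle z_i,g\rangle=\mu$ for $g\in G_i$. Suppose that
$S_i=G_i$ for all $i<j$. Then $r_{j-1}=(2k)^{-1}\sum_{i\geq j}z_i$.
This residual has inner product $\mu/(2k)$ with every atom not yet
selected and is orthogonal to the others, so $S_j=G_j$ satisfies
(\ref{greedy}). After $k$ such iterations,
$\|r_k\|^2=k\mu/(2k)^2=\mu/(4k)$.
\end{proof}

\section{Concluding Remarks}

We have derived the approximation theorem for OSGA from two properties
of explicit test vectors, namely (\ref{correlation}) and
(\ref{norms}). The greedy rule is used only for the first, and the
coherence only for the second. We close with three remarks.

\begin{remark}\upshape
The proof never determines which atoms are selected, and this matters
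for general targets. In the arXiv version of \cite{Fang2016}, the
claim that atoms with large coefficients are selected in the first
iteration is argued for an expansion attached to $f$, and is then used
for an expansion of an arbitrary $h$. The algorithm does not see $h$,
so the claim need not hold there. Theorem \ref{main} establishes
(\ref{flx}) independently of that step. Large coefficients of $h$ may
be met in any iteration, or never, and the term $\|h\|^2$ in
(\ref{norms}) accounts for all of them at once.
\end{remark}

\begin{remark}\upshape
How to choose $s$ is one of the questions raised in
\cite[Section 6]{Fang2016}. For the worst-case approximation error
over dictionaries of coherence at most $M$, Theorem \ref{main} and
Proposition \ref{lower} give an answer. On the unit ball of
$\mathcal L_1$, the worst squared error after $k$ iterations is of
order $(M+1/s)/k$. Increasing $s$ therefore brings a proportional gain
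until $s$ is of order $1/M$, and at most a constant factor after that.
\end{remark}

\begin{remark}\upshape
In the application to supervised learning in \cite{Fang2016}, the
estimate (\ref{flx}) is used in the empirical inner product, with the
vector of outputs as the target. Theorem \ref{main} can be used in its
place, for any $s$, with $M$ the coherence in that inner product. The
passage from empirical error to generalization error is a separate
statistical argument (see \cite[Section 3]{Barron2008}), which we do
not treat here.
\end{remark}

\end{document}
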